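# Optimal Nuisance Aggregation for CATE Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among models of the conditional average treatment effect (CATE) requires a propensity model and an outcome model, and these must be chosen too. Existing guarantees take the two as given and charge for the product of their errors. We determine what can be guaranteed when they come from libraries of black-box candidates. No procedure can compete with the pair whose product of errors is smallest, even asymptotically. One can compete with a *comonotone* product, which matches the largest propensity errors with the largest outcome errors. Our main result shows that, up to constants, this is the smallest attainable benchmark based on error magnitudes, and that a polynomial-time method attains it. We also find the minimax regret, up to constants, for all library sizes and all error profiles. Selecting or stacking the nuisances by squared error can give regret $n^{-1/2}$, up to logarithms, on instances where the new method gives $\log(n)/n$. The method extends to average effects and to instruments.

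## 1 Introduction

Deciding whom to treat calls for an estimate of the conditional average treatment effect
$$\tau_0(X):=\mathbb E[Y(1)-Y(0)\mid X].$$
Many estimators are available, and they cannot be scored directly, because no unit reveals both potential outcomes. Lan and Syrgkanis (2024) showed that Q-aggregation with a doubly robust label competes with the best of $M$ CATE models, with regret of order
$$\frac{\log M}{n}+\mathbb E\big[\mathbb E[UV\mid X]^2\big].\tag{1}$$
Here $U$ and $V$ are the pointwise errors of the propensity and outcome models inside the label.

This moves the model selection problem down one level. An analyst has $K$ propensity models and $L$ outcome models, with unknown errors $U_k$ and $V_l$. The quality of the chosen pair matters empirically (Doutreligne and Varoquaux, 2023; Mahajan et al., 2024). The usual choice is made by squared prediction error, as in the super learner (van der Laan et al., 2007). But squared error does not determine the second term of (1), and that term cannot be observed. Can one obtain (1) for the best pair in the libraries? If not, what is the best guarantee that one can obtain?

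**Contributions and prior work.** We answer both questions. Write $U^*$ for the decreasing rearrangement of $U$, and suppose for now that $X$ contains all the controls. Then the best possible nuisance term is
$$\min_{k,l}\int_0^1U_k^*(t)^2\,V_l^*(t)^2\,dt .$$
Selection therefore forfeits any benefit from the two models being wrong in different places, and it forfeits nothing else. Theorem 4 gives the corresponding statement for an arbitrary subset $X$ of the controls. Its lower bound holds separately for every joint distribution of errors bounded by $1/4$, and for every procedure.

Theorem 5 gives the finite-sample minimax regret, with no logarithmic gap. When both libraries contain a correct model, only the size of the smaller library matters. Theorem 1 shows that standard practice is polynomially suboptimal. It also shows that the new method can beat every pair in the libraries, and every convex stack of them, by a polynomial factor.

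The closest work on choosing nuisances is that of Cui and Tchetgen Tchetgen (2024). They treat scalar targets and prove an oracle inequality for a surrogate risk. Structure-agnostic minimax theory (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu, 2026; Hu and Simchi-Levi, 2026) describes nuisance quality through norms, and the last of these papers leaves adaptation over libraries as a future direction. Appendix A gives a fuller comparison and credits the techniques we use. The paper is theoretical, and all proofs are in the appendix.

## 2 Preliminaries

We observe $2n$ independent copies of $Z=(W,D,Y)$, with $n\ge16$, $D\in\{0,1\}$ and $Y=Y(D)\in[0,1]$. The controls $W$ take values in a standard Borel space and contain $X$. We assume $Y(0),Y(1)\perp D\mid W$. The nuisances are
$$p_0(W)=\mathbb E[D\mid W]\in[\eta,1-\eta],\qquad h_0(D,W)=\mathbb E[Y\mid D,W],$$
for a known $\eta\in(0,1/4]$.

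**Model Selection with Nuisance Libraries.** We are given:

- CATE models $\mathcal F=\{f_1,\dots,f_M\}$, $M\ge2$, with values in $[-1,1]$;
- propensity models $p_1,\dots,p_K$, with values in $[\eta,1-\eta]$;
- outcome models $h_1,\dots,h_L$, with values in $[0,1]$.

These are arbitrary fixed functions, for example fits from a training sample. An *instance* consists of these lists and a distribution. A *procedure* maps the lists and the data to a function $\hat f$. Its regret is
$$\mathcal S:=\|\hat f-\tau_0\|^2-\min_j\|f_j-\tau_0\|^2 .$$
The errors of the nuisance candidates are
$$U_k:=|p_k(W)-p_0(W)|,\qquad V_l:=\max_d|h_l(d,W)-h_0(d,W)| .$$

For $g=(p,h)$, the doubly robust label is
$$\hat Y(g)=h(1,W)-h(0,W)+\frac{D-p(W)}{p(W)(1-p(W))}\,(Y-h(D,W)).$$
Conditioning first on $W$ shows that $\mathrm{Bias}(X;g):=\mathbb E[\hat Y(g)\mid X]-\tau_0(X)$ satisfies
$$\mathrm{Bias}(X;g)=\mathbb E\Big[(p-p_0)(W)\Big(\frac{(h-h_0)(1,W)}{p(W)}+\frac{(h-h_0)(0,W)}{1-p(W)}\Big)\,\Big|\,X\Big].\tag{2}$$
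*Causal Q-aggregation* with nuisances $g$ returns $\hat f=f_{\hat\theta}$. Here $f_\theta=\sum_j\theta_jf_j$, and $\hat\theta$ minimizes over the simplex
$$\tfrac12P_n(\hat Y(g)-f_\theta)^2+\tfrac12\sum_j\theta_jP_n(\hat Y(g)-f_j)^2 .$$
The average $P_n$ is over the second half of the sample. The first half is used to choose $g$.

**Benchmarks.** The *type* of an error pair $(U,V)$ is the distribution of the random measure $\mathrm{Law}(U,V\mid X)$. A *benchmark* $\mathcal B$ is any nonnegative function of the type that vanishes when $U=V=0$. Examples are the second term of (1) and all products of $L^q$ norms or mixed norms. A benchmark is *attainable* if some procedure satisfies
$$\mathbb E\,\mathcal S\le C_{\mathcal B}\min_{k,l}\mathcal B(U_k,V_l)+r_n(M,K,L)$$
on every instance, where $r_n\to0$ for fixed $M,K,L$.

**Notation.** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$. Expectations of fitted functions are over a fresh observation. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\eta$ unless stated otherwise. We put $R=\lceil\log_2n\rceil$ and $\Lambda=\{2^{-r}:0\le r\le R\}$. For $U,V\ge0$, let
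$$U^*(t)=\inf\{s\ge0:\Pr(U>s)\le t\},\qquad \rho(U,V)=\int_0^1U^*V^* .$$
Thus $\rho(U,V)$ is the mean of the product under the comonotone coupling. We write $\rho(U,V\mid T)$ for the same quantity under the conditional law given $T$.

## 3 Stacking-Based Nuisance Selection

We first examine the standard pipeline. It chooses convex weights $\alpha,\alpha'$ without using the second half of the sample. It then runs causal Q-aggregation with $\hat p=\sum_k\alpha_kp_k$ and $\hat h=\sum_l\alpha'_lh_l$. Selecting a single pair is a special case.

**Theorem 1 (Limits of Stacking).** *For every sufficiently large power of two $n$, there is an instance with $X=W$, $\tau_0\in\mathcal F$, $K=L=R+1$ and $M=K^2+1$ on which each of the following holds with probability at least $1-1/n$.*

1. *For any weights, even ones chosen with knowledge of the distribution, $\mathcal S\gtrsim n^{-3/4}/\log^6n$.*
2. *If $\hat p$ and $\hat h$ each have mean squared error at most $C_1$ times that of the best candidate, then $\mathcal S\ge c(C_1)\,n^{-1/2}/\log^2n$, with $c(C_1)>0$.*
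3. *The procedure of Section 5 has $\mathcal S\lesssim\log(n)/n$.*

The best mean squared error in this instance is of order $n^{-1/2}$. By their usual oracle inequalities, hold-out selection, convex stacking and Q-aggregation of the nuisances all fall under part 2 with high probability.

The instance is a stylized bandwidth problem for functions with a jump. Small bandwidths are accurate near the jump, and large ones are accurate elsewhere. This suggests an aggregate that follows different candidates at different quantiles of the error.

## 4 Tail Aggregation of Nuisances

Consider one nuisance $g_0(W)\in[0,1]$. Suppose that we observe a residual $m(Z;y)$, affine in $y$, such that for $y\in[0,1]$
$$|m(Z;y)|\le1,\qquad\mathbb E[m(Z;y)\mid W]=\omega(W)\,(y-g_0(W)),\qquad\omega_0\le\omega(W)\le1.\tag{3}$$
Only $\omega_0>0$ needs to be known. For $p_0$ take $m=y-D$. For $h_0(d,\cdot)$ take $m=1\{D=d\}(y-Y)$. Both satisfy (3) with $\omega_0=\eta$.

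An *expert* $e$ consists of a candidate $g_e$ with values in $[0,1]$ and a *score* $\psi_e(w,z)$ that is odd, nondecreasing and 1-Lipschitz in $z$. Its loss is $\Phi_e(w,z)=\int_0^z\psi_e(w,s)\,ds$. Fix a prior $\pi$ on finitely many experts.

**Tail aggregation.** Set $\theta_1=\pi$ and $\gamma=\omega_0/8$. For $i=1,\dots,n$:

1. Let $\hat g_i(w)$ be the smallest $y\in[\min_eg_e(w),\max_eg_e(w)]$ that solves
$$\sum_e\theta_{i,e}\,\psi_e(w,y-g_e(w))=0 .$$
2. Set $\theta_{i+1,e}=\theta_{i,e}(1+\xi_{i,e})$, where
$$\xi_{i,e}=\gamma\,\psi_e\big(W_i,\hat g_i(W_i)-g_e(W_i)\big)\,m\big(Z_i;\hat g_i(W_i)\big).$$

Return $\hat g=\frac1n\sum_i\hat g_i$. The root in step 1 exists by the intermediate value theorem.

**Theorem 2 (Guarantees for Tail Aggregation).** *With probability at least $1-\delta$, every expert satisfies*
$$\mathbb E\,\Phi_e(W,\hat g-g_e)\le\frac2{\omega_0}\,\mathbb E\,\Phi_e(W,g_0-g_e)+\frac{16}{\omega_0^2}\cdot\frac{\log(1/(\pi_e^2\delta))}{n}.$$

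So the aggregate is about as close to each candidate as the truth is, in all the losses at once. We use the scores
$$\psi_{\lambda,c}(z)=\mathrm{sign}(z)\min\{(|z|-\lambda)_+,\,c\},\qquad\lambda\in\Lambda,\quad c\in\{\lambda,1\}.\tag{4}$$
Their losses $\Phi_{\lambda,c}$ ignore errors below $\lambda$, so each one controls a tail of the error.

## 5 Doubly Robust Q-Aggregation with Nuisance Libraries

For each pair $i,j$, let $\mathcal A_{ij}$ be the partition with cells
$$\{2^{-r}<|f_i-f_j|\le2^{1-r}\}\quad(0\le r\le R),\qquad\{|f_i-f_j|\le2^{-R}\}.$$
The prior $\pi$ draws an expert in three steps:

1. Draw a candidate uniformly from the library.
2. With probability $1/2$ take the trivial partition. Otherwise take $\mathcal A_{ij}$ for a uniform pair $(i,j)$.
3. On each cell, independently, draw a score uniformly from (4).

**Our procedure** runs tail aggregation with this prior on the first half of the sample, separately for $p_0$, $h_0(0,\cdot)$ and $h_0(1,\cdot)$. It then runs causal Q-aggregation with the resulting $\hat g=(\hat p,\hat h)$.

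**Remark 1 (Computational Considerations).** For a fixed candidate and partition, the weights keep their product form over cells, since each observation falls in one cell. It therefore suffices to store $O(M^2(K+L)\log^2n)$ numbers. Step 1 solves a monotone piecewise linear equation in one variable, so the procedure takes polynomial time.

### 5.1 The Smallest Attainable Benchmark

Define the *comonotone benchmark*
$$\mathcal C(U,V):=\sup_T\ \mathbb E\big[\rho(U,V\mid T)^2\big].$$
The supremum is over finite-valued functions $T$ of $X$ and independent randomness. In words, we pool values of $X$ into strata and align the two errors within each stratum.

**Proposition 3 (Values of the Benchmark).** *$\mathcal C$ is a benchmark, and for $U,V\in[0,1]$:*

1. $\mathbb E\big[\mathbb E[UV\mid X]^2\big]\le\mathcal C(U,V)\le\min\big\{\int_0^1U^{*2}V^{*2},\ \|\mathbb E[U^2\mid X]\|\,\|\mathbb E[V^2\mid X]\|\big\}$.
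2. *$\mathcal C(U,V)\ge\rho(U,V)^2$, with equality if $X$ is constant.*
3. *If $U$ and $V$ are functions of $X$, then $\mathcal C(U,V)\ge\frac14\int_0^1U^{*2}V^{*2}$.*

**Theorem 4 (Main Theorem).**

*(a) On every instance, our procedure satisfies, with probability at least $1-\delta$,*
$$\mathcal S\lesssim\min_{k,l}\mathcal C(U_k,V_l)+\frac{\log(MKL/\delta)+\log n\,\log\log n}{n}.$$

*(b) Fix $n$ and the type of any error pair $(U,V)$ with values in $[0,1/4]^2$. There are lists with $M=K=L=2$ such that, for every procedure, there are distributions $P,P'$ with the following properties:*

- *under $P$, the pair $(p_2,h_2)$ is exactly correct;*
- *under $P'$, the errors of $(p_1,h_1)$ have the given type;*
- *under both, $\tau_0\in\mathcal F$;*
- $\mathbb E_P\mathcal S+\mathbb E_{P'}\mathcal S\ge\frac15\,\mathcal C(U,V)$.

*Consequently $\mathcal C$ is attainable, and every attainable benchmark satisfies $\mathcal C\le5C_{\mathcal B}\,\mathcal B$ on all types with errors at most $1/4$.*

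The theorem has three consequences.

First, the guarantee (1), which holds for a pair fixed in advance, cannot be obtained for the best pair. Take $U=\frac141_A$ and $V=\frac141_{A^c}$ with $\Pr(A)=1/2$. The label of this pair is exactly unbiased, yet $\mathcal C\ge2^{-10}$. So no procedure is uniformly consistent over the instances in which some pair gives an unbiased label.

Second, products of norms can be obtained for the best pair. By Hölder's inequality, $\mathcal C\le\|U\|_{L^q}^2\|V\|_{L^{q'}}^2$ whenever $1/q+1/q'=1/2$. Part (a) thus attains the $L^4\times L^4$ and $L^2\times L^\infty$ bounds of Lan and Syrgkanis (2024) simultaneously, each for its own best pair. If the conditional mean squared errors given $X$ are within a constant of their averages, it attains the product of the mean squared errors.

Third, our procedure aggregates the two nuisances separately. No joint selection criterion can attain a benchmark of smaller order.

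### 5.2 The Minimax Regret

A *profile* is a nonincreasing function $u:(0,1)\to[0,1]$. We say that the propensity library *has profile* $u$ if
$$\min_k\int_0^tU_k^{*2}\le\int_0^tu^2\qquad\text{for all }t\in(0,1].$$
Every $U_k^*$ is a profile of the library. The minimizing $k$ may change with $t$, so there can be much better ones. Profiles $v$ of the outcome library are defined in the same way.

Let $u_K$ equal $1$ on $(0,\log(K)/n)$ and $u$ elsewhere. Define $v_L$ likewise.

**Theorem 5 (Minimax Regret).**

*(a) With probability at least $1-\delta$, for all profiles $u,v$ of the two libraries, our procedure satisfies*
$$\mathcal S\lesssim\frac{\log(M/\delta)+\log\log n}{n}+\int_0^1u_K^2\,v_L^2 .$$

*(b) For all $n,M,K,L,u,v$,*
$$\inf_{\text{procedures}}\ \sup\ \mathbb E\,\mathcal S\ \asymp\ \min\Big\{1,\frac{\log M}{n}\Big\}+\int_0^1u_K^2\,v_L^2 .$$
*The supremum is over instances whose lists have sizes at most $M,K,L$ and whose libraries have profiles $u,v$.*

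The procedure that attains (b) knows $u$ and $v$. By (a), not knowing them costs at most an additive $\log\log(n)/n$, which is absorbed when $M\ge\log n$. We do not know whether this cost is necessary.

For constant profiles $u\equiv\varepsilon_p$ and $v\equiv\varepsilon_h$, and $\log(MKL)\le n$, the rate is
$$\frac{\log M+\log\min\{K,L\}}{n}+\varepsilon_p^2\varepsilon_h^2+\varepsilon_p^2\frac{\log L}{n}+\varepsilon_h^2\frac{\log K}{n}.$$
A very large outcome library is therefore cheap when a small propensity library contains an accurate model, and conversely. Taking $(\varepsilon_p,\varepsilon_h)$ equal to $(1,0)$ and to $(0,1)$ shows that the term $\log(MKL)/n$ in Theorem 4(a) is necessary.

### 5.3 Average Treatment Effects

For the average effect $\bar\tau=\mathbb E[Y(1)-Y(0)]$, run tail aggregation with the trivial partition only.

**Corollary 6 (Nuisance Selection for Average Effects).** *Let $\epsilon^2=\log(KL\log(n)/\delta)/n$. With probability at least $1-\delta$,*
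$$\big|\mathbb E\,\hat Y(\hat g)-\bar\tau\big|\lesssim\min_{k,l}\Big\{\rho(U_k,V_l)+\epsilon\sqrt{\mathbb EU_k+\mathbb EV_l+\epsilon}\Big\}.$$
*Conversely, fix any law of $(U,V)$ on $[0,1/4]^2$ and any estimator of $\bar\tau$. There are two instances with $K=L=2$, one with an exact pair and one with a pair whose errors have this law, on which its mean squared errors sum to at least $\rho(U,V)^2/4$.*

The quantity $\rho(U,V)$ is at most the familiar $\|U\|\|V\|$. It is much smaller when one error is concentrated and the other is spread out.

## 6 Nuisance Libraries for CATE with Instruments

Consider a trial with non-compliance. The binary instrument $I$ has a known probability $\iota(X)\in[\eta,1-\eta]$, and we put $\Gamma=(I-\iota)/(\iota(1-\iota))$. Assume that the compliance score $\beta_0=\mathbb E[\Gamma D\mid X]$ is at least $\eta$. The target is the conditional local effect $\tau_0=\mathbb E[\Gamma Y\mid X]/\beta_0\in[-1,1]$. Following Lan and Syrgkanis (2024), we use the label
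$$\hat Y=\hat\tau(X)+\Gamma\,(Y-\hat\tau(X)D)/\hat\beta(X).$$

Both $\beta_0$ and $(1+\tau_0)/2$ satisfy (3). We obtain $\hat\beta$ by tail aggregation of compliance models $\beta_1,\dots,\beta_L$ with values in $[\eta,1]$. We obtain $\hat\tau$ by tail aggregation of the rescaled CATE models themselves.

**Corollary 7 (CATE with Instruments).** *Let $u$ be a profile of the errors $|f_j-\tau_0|/2$ and $v$ a profile of the errors $|\beta_l-\beta_0|$. With probability at least $1-\delta$, Q-aggregation with this label satisfies*
$$\mathcal S\lesssim\frac{\log(M/\delta)+\log\log n}{n}+\int_0^1u^2\,v_L^2 .$$

No model of the intent-to-treat effect is needed. Compliance errors enter only through their product with the errors of the best CATE models.

# Appendix

## A Detailed Comparison with Prior Works

**CATE estimation and selection.** The bounds of Foster and Syrgkanis (2023), Kennedy (2023) and Lan and Syrgkanis (2024) involve the errors of whichever nuisance estimates are supplied. They do not say how to obtain good ones from a library. Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates under Hölder smoothness. We assume no smoothness, and our lower bounds do not restrict methods that exploit it.

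**Nuisance selection.** Cui and Tchetgen Tchetgen (2024) note that the squared bias of a pair has no unbiased estimator, and they minimize a pseudo-risk instead. Their bound on the bias itself assumes that each learner's error has the same order across covariate values. This is the case of constant profiles, where $\rho$ is the product of two rates. Corollary 6 removes that assumption for the average effect and shows that $\rho$ is optimal. Multiply robust estimators (Han and Wang, 2013) require a correct model in a library. Van der Laan et al. (2026) derive a doubly robust oracle bound for nuisances selected in off-policy evaluation. We know of no earlier characterization of the attainable benchmarks.

**Lower bounds.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) take a supremum over norm balls, within which the adversary may align the errors. Theorem 4(b) fixes the joint law of the errors, which may have $UV=0$. The difficulty then comes only from not knowing which pair to trust. Hiding confounding in unlearnable signs goes back to Robins and Ritov (1997) and Robins et al. (2009). The four cases in Appendix E.3 parallel the four experiments of Hu and Simchi-Levi (2026) for the partially linear coefficient, where the target and the rate are different.

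**Aggregation.** Lemma 8 is a version of the Q-aggregation bound of Dai et al. (2012), Lecué and Rigollet (2014) and Lan and Syrgkanis (2024). Goldenshluger (2009) treats selection in one prescribed $L^q$ norm. Tail aggregation combines defensive forecasting (Vovk et al., 2005), experts that carry their own losses (Chernov and Vovk, 2009), and the product update of Cesa-Bianchi et al. (2007). Bousquet et al. (2019) sought an estimate that is as close to every candidate as the truth is, in total variation. Omnipredictors (Gopalan et al., 2022) serve many losses of the observed label, whereas our losses measure distance to the unobserved regression function.

## B Proofs for Stacking-Based Selection

### B.1 Preliminaries

**Lemma 8.** *Fix a label with $|\hat Y|\le C$. Put $\tilde\tau=\mathbb E[\hat Y\mid X]$ and $\mathrm{Bias}=\tilde\tau-\tau_0$. With probability at least $1-\delta$, Q-aggregation satisfies, for all $j$,*
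$$\|\hat f-\tilde\tau\|^2\le\|f_j-\tilde\tau\|^2-\frac14\sum_i\hat\theta_i\|f_i-f_j\|^2+\frac{C\log(M/\delta)}n.\tag{5}$$
*On the same event,*
$$\mathcal S\le\frac{C\log(M/\delta)}n+\max_{i,j}\Big\{2\langle f_i-f_j,\mathrm{Bias}\rangle-\frac14\|f_i-f_j\|^2\Big\},\tag{6}$$
*and the maximum is at most $4\|\mathrm{Bias}\|^2$.*

*Proof.* Let $\mathcal L_i=\mathbb E(\hat Y-f_i)^2$ and $H_{ij}=\|f_i-f_j\|^2$, and mark their empirical versions with hats. The objective equals $\sum_i\theta_i\hat{\mathcal L}_i-\frac14\theta^\top\hat H\theta$. Its derivative at $\hat\theta$ toward the $j$-th vertex is nonnegative, so
$$\sum_i\hat\theta_i(\hat{\mathcal L}_i-\hat{\mathcal L}_j)-\tfrac12\hat\theta^\top\hat H\hat\theta\le-\tfrac12(\hat H\hat\theta)_j .$$

The variables averaged in $\hat{\mathcal L}_i-\hat{\mathcal L}_j$ and $\hat H_{ij}$ are bounded by $C|f_i-f_j|$. By Bernstein's inequality and a union bound, all these averages are within $H_{ij}/10+r$ of their means, where $r=C\log(M/\delta)/n$. Also
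$$\tfrac12\hat\theta^\top H\hat\theta=\sum_i\hat\theta_i\|f_i-\hat f\|^2\le(H\hat\theta)_j .$$
Hence
$$\sum_i\hat\theta_i(\mathcal L_i-\mathcal L_j)-\tfrac12\hat\theta^\top H\hat\theta\le\big(-\tfrac12+\tfrac1{10}+\tfrac1{10}+\tfrac1{20}\big)(H\hat\theta)_j+2r .$$
The left side equals $\|\hat f-\tilde\tau\|^2-\|f_j-\tilde\tau\|^2$, which proves (5).

Replacing $\tilde\tau$ by $\tau_0$ adds $2\sum_i\hat\theta_i\langle f_i-f_j,\mathrm{Bias}\rangle$ to this difference, which proves (6). The last claim follows from $2xy-x^2/4\le4y^2$. ∎

### B.2 Proof of Theorem 1

Let $X=W$ be uniform on $[0,1]$, and let $D$ and $Y$ be independent fair bits. Then $\tau_0=0$. For $b\in\Lambda$, put
$$\varphi_b(x)=\max\{1\{x\le b\},(nb)^{-1/2}\},\qquad p_b=h_b(0,\cdot)=h_b(1,\cdot)=\tfrac12+\tfrac14\varphi_b .$$
Let $\mathcal F$ consist of $0$ and the functions $a1_{[0,b]}$ with $4a,b\in\Lambda$. Write $\varphi_\alpha=\sum_b\alpha_b\varphi_b$. By (2),
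$$\tilde\tau=\mathrm{Bias}=\frac{\varphi_\alpha\varphi_{\alpha'}}{16\,\hat p(1-\hat p)}\ge\frac14\varphi_\alpha\varphi_{\alpha'} .$$
This function is nonincreasing and takes values in $[1/(4n),1/3]$. It is constant on $[0,1/n]$ and on each interval $(b/2,b]$ with $b\in\Lambda$.

*The bias for arbitrary weights.* For $b\le b'$, the integral $\int\varphi_b^2\varphi_{b'}^2$ is at least each of $b$, $b'/(nb)$ and $1/(n^2bb')$. Its fourth power is therefore at least
$$b^2\cdot\frac{b'}{nb}\cdot\frac1{n^2bb'}=n^{-3}.$$
Each of $\alpha,\alpha'$ has an entry of at least $1/K$. Thus $\|\tilde\tau\|^2\ge n^{-3/4}/(16K^4)$.

*The bias under part 2.* Since $\min_b\|\varphi_b\|^2\le3n^{-1/2}$, we have $\|\varphi_\alpha\|^2\le3C_1n^{-1/2}$. Put $b_0=n^{-1/2}/(12C_1)$, taking $C_1\ge1$ without loss of generality. Each $\varphi_b$ with $b<b_0$ exceeds $2\|\varphi_\alpha\|$ everywhere, so these candidates have total weight at most $1/2$. Hence $\varphi_\alpha\ge1/2$ on $[0,b_0]$, and likewise for $\alpha'$. This gives $\|\tilde\tau\|^2\ge b_0/256$.

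*From bias to regret.* We have $\|\tilde\tau\|^2\le\sum_{b\in\Lambda}b\,\tilde\tau(b)^2$. Choose the largest summand, and choose $a$ with $4a\in\Lambda$ and $\tilde\tau(b)/2\le a\le\tilde\tau(b)$. Then
$$a^2b\ge\|\tilde\tau\|^2/(4K),\qquad\|a1_{[0,b]}-\tilde\tau\|^2\le\|\tilde\tau\|^2-a^2b .$$
For large $n$, (5) with $\delta=1/n$ gives $2\langle\hat f,\tilde\tau\rangle\ge a^2b/2$. By Cauchy–Schwarz, $\mathcal S=\|\hat f\|^2\ge\|\tilde\tau\|^2/(16K)^2$. This proves parts 1 and 2.

*Part 3.* For $t\ge1/n$, a choice of $b\in[\sqrt{t/n},2\sqrt{t/n}]$ gives
$$\int_0^t\varphi_b^2\le b+\frac t{nb}\le3\sqrt{t/n}.$$
For smaller $t$ the integral is at most $t$. Let $u(t)^2=\min\{1,(nt)^{-1/2}\}$, so that $\int_0^tu^2\ge\min\{t,\sqrt{t/n}\}$. The errors are $\varphi_b/4$, so both libraries have profile $u$. Since $\int u^4=(1+\log n)/n$, the claim follows from Theorem 5(a), proved in Appendix E. ∎

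## C Proofs for Tail Aggregation

### C.1 Proof of Theorem 2

We have $|\xi_{i,e}|\le1/8$, and step 1 gives $\sum_e\theta_{i,e}\xi_{i,e}=0$. So each $\theta_i$ is a probability vector, and
$$\prod_i(1+\xi_{i,e})\le1/\pi_e .$$

Let $d_{i,e}=\mathbb E_{i-1}[\xi_{i,e}-2\xi_{i,e}^2]$, where the expectation conditions on $Z_1,\dots,Z_{i-1}$. For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Hence $\mathbb E_{i-1}[1/(1+\xi_{i,e})]\le\exp(-d_{i,e})$, and the product $\prod_i\exp(d_{i,e})/(1+\xi_{i,e})$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ this product is at most $1/(\pi_e\delta)$ for all $e$. On that event,
$$\sum_id_{i,e}\le\log\frac1{\pi_e^2\delta}.\tag{7}$$

Fix $e$, and write $z=\hat g_i-g_e$ and $\Delta=g_0-g_e$. By (3) and the convexity of $\Phi_e\ge0$,
$$\mathbb E_{i-1}\xi_{i,e}=\gamma\,\mathbb E[\omega\,\psi_e(z)(z-\Delta)]\ge\gamma\,\mathbb E[\omega\,(\Phi_e(z)-\Phi_e(\Delta))]\ge\gamma\big(\omega_0\mathbb E\Phi_e(z)-\mathbb E\Phi_e(\Delta)\big).$$
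Moreover $\psi_e^2\le2\Phi_e$. Indeed, $2\Phi_e-\psi_e^2$ is even, vanishes at zero, and has derivative $2\psi_e(1-\psi_e')\ge0$ almost everywhere on $[0,\infty)$. Therefore
$$2\,\mathbb E_{i-1}\xi_{i,e}^2\le4\gamma^2\,\mathbb E\Phi_e(z)=\tfrac12\gamma\omega_0\,\mathbb E\Phi_e(z).$$
It follows that $d_{i,e}\ge\gamma\big(\frac{\omega_0}2\mathbb E\Phi_e(\hat g_i-g_e)-\mathbb E\Phi_e(\Delta)\big)$. Average over $i$, and apply (7) and Jensen's inequality. ∎

### C.2 From Losses to Rearrangements

We use two classical facts (Bennett and Sharpley, 1988, Chapter 2).

- *Hardy–Littlewood inequality.* For $U,V\ge0$, $\mathbb E[UV]\le\rho(U,V)$.
- *Hardy's lemma.* Suppose $\phi_1,\phi_2\ge0$ and $\int_0^t\phi_1\le\int_0^t\phi_2$ for all $t$. Then $\int\phi_1\chi\le\int\phi_2\chi$ for every nonincreasing $\chi\ge0$.

We also use an elementary bound. If $0\le F\le c+F'$, with a constant $c\ge0$ and $F'\ge0$, then $\int_0^tF^*\le ct+\mathbb EF'$.

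**Lemma 9.** *Let $G,\Delta,\hat\Delta\in[0,1]$ satisfy $\hat\Delta\le G+\Delta$, and let $\kappa\ge1/n$. Suppose that $\mathbb E\Phi(G)\lesssim\mathbb E\Phi(\Delta)+\kappa$ for every loss from (4). Then, for all $t\in(0,1]$,*
$$\int_0^t\hat\Delta^{*2}\lesssim\int_0^t\Delta^{*2}+\kappa,\tag{8}$$
$$\int_0^t\hat\Delta^*\lesssim\int_0^t\Delta^*+\sqrt{\kappa t}.\tag{9}$$

*Proof.* Let $S$ be the right side of (8). The claim is trivial if $S>t$. Otherwise choose $\lambda\in\Lambda$ between $\sqrt{S/t}$ and $2\sqrt{S/t}$. Then $\lambda\ge\Delta^*(t)$, so $\mathbb E(\Delta-\lambda)_+^2\le\int_0^t\Delta^{*2}\le S$. On $[0,1]$ we have $\Phi_{\lambda,1}(z)=\frac12(z-\lambda)_+^2$, so the hypothesis gives $\mathbb E(G-\lambda)_+^2\lesssim S$. Since $\hat\Delta\le2\lambda+(G-\lambda)_++(\Delta-\lambda)_+$,
$$\int_0^t\hat\Delta^{*2}\le12\lambda^2t+3\,\mathbb E(G-\lambda)_+^2+3\,\mathbb E(\Delta-\lambda)_+^2 .\tag{10}$$
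This proves (8).

Now let $S$ be the right side of (9). Again we may assume $S\le t$, and we choose $\lambda\in\Lambda$ between $S/t$ and $2S/t$. Then $\mathbb E(\Delta-\lambda)_+\le S$ and $\kappa/\lambda\le S$. For $z\ge0$,
$$\lambda(z-2\lambda)_+\le\Phi_{\lambda,\lambda}(z)\le\lambda(z-\lambda)_+ .$$
The hypothesis therefore gives $\mathbb E(G-2\lambda)_+\lesssim S$. The bound $\hat\Delta\le3\lambda+(G-2\lambda)_++(\Delta-\lambda)_+$ proves (9). ∎

**Lemma 10.** *If the pairs $(\hat U,U)$ and $(\hat V,V)$ take values in $[0,1]$ and both satisfy (9), then*
$$\mathbb E[\hat U\hat V]\lesssim\rho(U,V)+\sqrt{\kappa\,(\mathbb EU+\mathbb E\hat V)} .$$

*Proof.* Let $\chi(t)=1/(2\sqrt t)$, so that $\sqrt{\kappa t}=\int_0^t\sqrt\kappa\,\chi$. The Hardy–Littlewood inequality and two uses of Hardy's lemma give
$$\mathbb E[\hat U\hat V]\lesssim\int(U^*+\sqrt\kappa\,\chi)\hat V^*\lesssim\int U^*V^*+\sqrt\kappa\int\chi\,(U^*+\hat V^*).$$
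For $F\in[0,1]$ we have $\int_0^tF^*\le\int_0^t1_{[0,\mathbb EF]}$. Hence $\int\chi F^*\le\sqrt{\mathbb EF}$, again by Hardy's lemma. ∎

From now on, put $\hat U=|\hat p-p_0|$ and $\hat V_d=|\hat h(d,\cdot)-h_0(d,\cdot)|$. By construction $\hat p\in[\eta,1-\eta]$ and $\hat h\in[0,1]$. So the label is bounded, and (2) gives
$$|\mathrm{Bias}(X;\hat g)|\le\eta^{-1}\sum_d\mathbb E[\hat U\hat V_d\mid X].\tag{11}$$
We apply Lemma 9 with $(G,\Delta,\hat\Delta)$ equal to $(|\hat p-p_k|,U_k,\hat U)$ or to $(|\hat h(d,\cdot)-h_l(d,\cdot)|,V_l,\hat V_d)$. We work on the event where Lemma 8 and the three uses of Theorem 2 all hold, each at level $\delta/4$.

## D Proof of Main Theorem

### D.1 Proof of Proposition 3

Let $\nu=\mathrm{Law}(U,V\mid X)$. The law of $(T,U,V)$ is unchanged if we replace $\Pr(T=\cdot\mid X)$ by its conditional mean given $\nu$. So $\mathcal C$ depends only on the type.

*Part 1.* We have $\rho(U,V\mid T)\ge\mathbb E[UV\mid T]$. Let $T$ run through refining finite partitions that generate $\sigma(X)$. Martingale convergence gives the lower bound.

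For the first upper bound, let $U',V'$ have the conditional laws of $U,V$ given $T$, coupled comonotonically. Then
$$\mathbb E[\rho(U,V\mid T)^2]=\mathbb E\big[\mathbb E[U'V'\mid T]^2\big]\le\mathbb E[U'^2V'^2]\le\int U^{*2}V^{*2}.$$
For the second, use $\rho(U,V\mid T)^2\le\mathbb E[U^2\mid T]\,\mathbb E[V^2\mid T]$, followed by the Cauchy–Schwarz and Jensen inequalities.

*Part 2.* Take $T$ constant. If $X$ is constant, every admissible $T$ is independent of $(U,V)$.

*Part 3.* Breaking ties at random gives uniform variables $t_U,t_V$ with $U=U^*(t_U)$ and $V=V^*(t_V)$. Let $T$ be $\lceil Nt_U\rceil$ or $\lceil Nt_V\rceil$, according to an independent fair coin. Then $T$ is uniform on $\{1,\dots,N\}$ and independent of the coin.

Given $T=i$, each of the events $U\ge U^*(i/N)$ and $V\ge V^*(i/N)$ has probability at least $1/2$. So $\rho(U,V\mid T=i)\ge\frac12U^*(i/N)V^*(i/N)$. Let $N\to\infty$. ∎

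### D.2 The Upper Bound

Let $\kappa_n=(\log(MKL/\delta)+\log n\log\log n)/n$. Fix $k,l,i,j$ and an arm $d$. For a cell $A\in\mathcal A_{ij}$, define
$$\kappa_A=\max_\Phi\ \mathbb E\Big[1_A\Big(\Phi(|\hat p-p_k|)-\frac2\eta\,\Phi(U_k)\Big)\Big],$$
where the maximum is over the losses from (4). It is nonnegative, since $\Phi_{1,1}=0$ on $[0,1]$. Define $\kappa'_A$ in the same way from $|\hat h(d,\cdot)-h_l(d,\cdot)|$ and $V_l$.

Consider the expert with candidate $p_k$ that uses a maximizing score on each cell. Its prior weight is at least $(2M^2K)^{-1}(2R+2)^{-(R+2)}$. Theorem 2 holds for all experts at once, so it applies to this data-dependent one and gives $\sum_A\kappa_A\lesssim\kappa_n$. The same argument bounds $\sum_A\kappa'_A$. Thus $\bar\kappa_A=\kappa_A+\kappa_A'+1/n$ satisfies $\sum_A\bar\kappa_A\lesssim\kappa_n$.

On each cell of positive probability, apply Lemmas 9 and 10 under the conditional law given $A$, with $\kappa=\bar\kappa_A/\Pr(A)$. This yields
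$$\mathbb E[\hat U\hat V_d\mid A]\lesssim\rho(U_k,V_l\mid A)+\sqrt{\bar\kappa_A/\Pr(A)} .$$
Let $T$ be the cell that contains $X$. Squaring and averaging over cells,
$$\big\|\mathbb E[\hat U\hat V_d\mid T]\big\|^2\lesssim\mathcal C(U_k,V_l)+\kappa_n .$$

Let $\bar w(T)$ equal $2^{1-r}$ on the $r$-th cell, for $r\le R$, and zero on the last cell. Then $|f_i-f_j|\le\bar w+1/n$ and $\bar w\le2|f_i-f_j|$. By (11) and Cauchy–Schwarz,
$$\langle f_i-f_j,\mathrm{Bias}\rangle\lesssim\|f_i-f_j\|\sqrt{\mathcal C(U_k,V_l)+\kappa_n}+\frac1n .$$
This holds for all $i,j$, so (6) gives $\mathcal S\lesssim\mathcal C(U_k,V_l)+\kappa_n$. The event does not depend on $k,l$, which proves part (a). ∎

### D.3 The Lower Bound

Let $(X^0,U,V)$ realize the given type. After a Borel embedding we may take $X^0\in[0,1)$. Choose an admissible $T$ with $\mathbb E[\rho(U,V\mid T)^2]\ge\frac45\mathcal C(U,V)$.

*Latent variables.* Draw $T$. Given $T$, draw two triples $(X_+^0,U_+,V_+)$ and $(X_-^0,U_-,V_-)$, each with the conditional law of $(X^0,U,V)$, so that $U_+$ and $V_-$ are comonotone. To do so, draw $(U_+,V_-)$ first and complete each triple from its conditional law. Then
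$$\mathbb E[U_+V_-\mid T]=\rho(U,V\mid T).$$
Put $O=(U_+,V_+,U_-,V_-)$. Independently, draw a fair sign $s$ and an index $J$ uniform on $\{1,\dots,N\}$, where $N=(2n+1)^2$.

*The distributions $P_\sigma$.* For a key $\sigma=(a_r,b_r)_{r\le N}$, with $a_r\in[0,1)$ and $b_r\in\{\pm1\}$, let
$$X=(T,\ J,\ X_s^0+a_J\bmod1),\qquad W=(X,\ O,\ s\,b_J).$$
Given all the latent variables, draw independently
$$D\sim\mathrm{Bernoulli}(\tfrac12+sU_s),\qquad Y(0)=Y(1)\sim\mathrm{Bernoulli}(\tfrac12+sV_s).$$
For a fixed key, $W$ determines $s$. So conditional exogeneity and overlap hold, and $\tau_0=0$.

The pair $p_1\equiv h_1\equiv\frac12$ has errors $(U_s,V_s)$. The vector $(T,X_s^0,U_s,V_s)$ has the law of $(T,X^0,U,V)$ and is independent of $J$. Also $X$ is a bijective function of $(T,J,X_s^0)$, and $T\perp(U,V)\mid X^0$. Hence these errors have the prescribed type.

*The distribution $P$.* Let $P$ be the law of a single observation when the key is uniformly random. Equip it with potential outcomes that satisfy conditional exogeneity given $W$. Let $(p_2,h_2)$ be its true nuisances. Note that $p_2\in[3/8,5/8]$.

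Under $P$, the two keyed coordinates are uniform and independent of everything else. Averaging over $s$ gives
$$h_2(1,W)-h_2(0,W)=\frac{\mathrm{Cov}(D,Y\mid O)}{\mathrm{Var}(D\mid O)}\ge(U_++U_-)(V_++V_-)\ge U_+V_- .$$
The CATE under $P$ is therefore a function $\tau_*(T)\ge\rho(U,V\mid T)$. Take $\mathcal F=\{0,\tau_*\}$.

*Indistinguishability.* Under each distribution, the expected regret is the mean squared error of $\hat f$ at a fresh observation. The $2n+1$ indices $J$ are distinct with probability at least $1/2$, and this event is independent of the fresh value of $T$.

On this event each key entry is used at most once. So the measures $\int P_\sigma^{\otimes(2n+1)}d\sigma$ and $P^{\otimes(2n+1)}$ coincide on it. Since $(\hat f-\tau_*)^2+\hat f^2\ge\tau_*^2/2$,
$$\mathbb E_P\mathcal S+\int\mathbb E_{P_\sigma}\mathcal S\,d\sigma\ge\tfrac14\mathbb E[\tau_*^2]\ge\tfrac14\mathbb E[\rho(U,V\mid T)^2].\tag{12}$$
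Some key $\sigma$ satisfies the same inequality without the integral. Taking $P'=P_\sigma$ proves part (b). ∎

### D.4 Putting It All Together

Our procedure does not depend on $\delta$. Integrating the tail bound in part (a) shows that $\mathcal C$ is attainable.

If $\mathcal B$ is attainable, apply part (b) to a procedure that attains it. Since $\mathcal B$ vanishes for an exact pair,
$$\tfrac15\,\mathcal C(U,V)\le C_{\mathcal B}\,\mathcal B(U,V)+2r_n(2,2,2).$$
Let $n\to\infty$. ∎

## E Proof of Theorem 5

### E.1 The Adaptive Upper Bound

Put $\ell=\log(\log(n)/\delta)\ge1$. Propensity experts with the trivial partition have prior weight at least $1/(4K(R+1))$. Apply Theorem 2 and (8), choosing the best $k$ for each $t$:
$$\int_0^t\hat U^{*2}\lesssim\int_0^tu^2+\frac{\log K+\ell}{n}\qquad\text{for all }t.\tag{13}$$
The left side is also at most $t$. Let $\tilde u$ equal $1$ on $(0,(\log K+\ell)/n)$ and $u$ elsewhere. Then $\int_0^t\hat U^{*2}\lesssim\int_0^t\tilde u^2$ for all $t$. The same holds for $\hat V_d$ and the analogous $\tilde v$.

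The Hardy–Littlewood inequality and two uses of Hardy's lemma give
$$\mathbb E[\hat U^2\hat V_d^2]\le\int\hat U^{*2}\hat V_d^{*2}\lesssim\int\tilde u^2\tilde v^2\le\int u_K^2v_L^2+\frac{2\ell}n .$$
By (11) and Jensen's inequality, $\|\mathrm{Bias}\|^2$ obeys the same bound. Lemma 8 completes the proof of part (a). ∎

### E.2 Known Profiles

It suffices to obtain (13) with $\ell=1+\log(1/\delta)$. Let $F(t)=\int_0^tu^2$. For $0\le r\le R$, put
$$t_r=\max\{t\le1:F(t)\le2^r/n\},\qquad\lambda_r=\sqrt{2^r/(nt_r)} .$$
Then $t_r>0$ and $t_R=1$. Use the experts $(p_k,\psi_{\lambda_r,1})$, with prior weights proportional to $2^{-r}$.

For each $r$, some $k$ has $\int_0^{t_r}U_k^{*2}\le2^r/n$. For this $k$ we have $U_k^*(t_r)\le\lambda_r$, so $\mathbb E(U_k-\lambda_r)_+^2\le2^r/n$. Theorem 2, inequality (10) and $r+1\le2^r$ give
$$\int_0^{t_r}\hat U^{*2}\lesssim\frac{2^r+\log(K/\delta)}n .$$
Given $t$, take the least $r$ with $t_r\ge t$. Then $2^r/n\le2F(t)+1/n$, and (13) follows.

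Treat the outcome library in the same way, conclude as in E.1, and integrate over $\delta$. Since $\mathcal S\le4$ always, this proves the upper bound in part (b). ∎

### E.3 The Lower Bound

*The term in $M$.* This is the classical argument (cf. Tsybakov, 2003). Let $N=\min\{\lfloor\log_2M\rfloor,n\}$ and $\varepsilon=\frac1{16}\sqrt{N/n}$. Let $X$ be uniform on $\{1,\dots,N\}$. For $\zeta\in\{\pm1\}^N$, let $W=(X,W')$, where $W'$ is Bernoulli with mean $\frac12+\varepsilon\zeta_X$. Let $D$ be an independent fair bit, and put $Y(d)=dW'$.

The nuisances do not depend on $\zeta$, so libraries of size one are exact. Let $\mathcal F$ contain the $2^N$ possible CATEs. Neighbouring sign vectors give sample laws with Kullback–Leibler divergence at most
$$\frac{2n}N\cdot\frac{4\varepsilon^2}{1/4-\varepsilon^2}<\frac12 .$$
Assouad's lemma gives regret $\gtrsim\varepsilon^2\asymp\min\{1,\log(M)/n\}$.

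*The nuisance term.* Write $\kappa_K=\min\{1,\log(K)/n\}$. Then
$$\int u_K^2v_L^2\le\int_0^1u^2v^2+\int_0^{\kappa_L}u^2+\int_0^{\kappa_K}v^2+\kappa_{K\wedge L}.$$
It suffices to prove a lower bound for each of the four terms.

Let $X=W=(t,s_1,\dots,s_N)$, with $t$ uniform on $(0,1)$ and independent fair signs $s_\sigma$. Let $a(t)$ and $b(t)$ vanish for $t\ge t_0$, and take the values in the table for $t<t_0$. If $N=0$ in a row, its term is zero and we omit it.

| Term | $t_0$ | $N$ | $4a$ | $4b$ |
|---|---|---|---|---|
| $\int_0^1u^2v^2$ | $1$ | $4^n$ | $u$ | $v$ |
| $\int_0^{\kappa_L}u^2$ | $\kappa_L/2$ | $L-1$ | $u$ | $1$ |
| $\int_0^{\kappa_K}v^2$ | $\kappa_K/2$ | $K-1$ | $1$ | $v$ |
| $\kappa_{K\wedge L}$ | $\kappa_{K\wedge L}/2$ | $(K\wedge L)-1$ | $1$ | $1$ |

In each row $(1+t_0)^{2n}\le N+1$. By monotonicity, $\int a^2b^2$ is at least $1/512$ of the row's term.

Let $Y$ be binary, and write $\tilde d=2d-1$ and $\tilde y=2y-1$. For $1\le\sigma\le N$, define
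$$P_\sigma(d,y\mid W)=\tfrac14(1+2a\tilde ds_\sigma)(1+2b\tilde ys_\sigma),\qquad P_0(d,y\mid W)=\tfrac14(1+4ab\,\tilde d\tilde y).$$
Under $P_\sigma$ the nuisances are $\frac12+as_\sigma$ and $\frac12+bs_\sigma$, and the CATE is $0$. Under $P_0$ they are $\frac12$ and $\frac12+2ab\tilde d$, and the CATE is $4ab$. Take $\mathcal F=\{0,4ab\}$.

The column $4a$ determines the propensity library, and the column $4b$ determines the outcome library.

- If the entry is $u$ or $v$, the library is the single constant $\frac12$. Its error is at most $a$ or $b$, respectively, under every hypothesis.
- If the entry is $1$, the library lists all $N+1$ possible truths.

In both cases the size and profile constraints hold.

The conditional law $P_0$ is the average of $P_\sigma$ over $s_\sigma=\pm1$. So $dP_\sigma/dP_0=1+s_\sigma\phi(t,D,Y)$, for a function $\phi$ with $|\phi|\le1\{t<t_0\}$. Under $P_0$ the signs are independent of $(t,D,Y)$. Hence
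$$\chi^2\Big(\frac1N\sum_\sigma P_\sigma^{\otimes2n}\,\Big\|\,P_0^{\otimes2n}\Big)=\frac{(1+\mathbb E_0\phi^2)^{2n}-1}{N}\le1 .$$
The total variation distance is thus at most $1/2$. Since $\|\hat f\|^2+\|\hat f-4ab\|^2\ge8\int a^2b^2$, some hypothesis has $\mathbb E\,\mathcal S\ge2\int a^2b^2$. ∎

## F Proofs of Corollaries

*Proof of Corollary 6.* By Theorem 2, Lemma 9 applies with $\kappa=\epsilon^2$, for all $k,l$. Taking $t=1$ in (9) gives $\mathbb E\hat V_d\lesssim\mathbb EV_l+\epsilon$. Lemma 10 and (11) then give the upper bound.

For the converse, take $X^0$ and $T$ constant in Appendix D.3. Both CATEs are then constant. An estimator of $\bar\tau$ is a procedure that returns a constant function, so (12) applies. ∎

*Proof of Corollary 7.* Take $W=X$. For $g_0=(1+\tau_0)/2$, use the candidates $(1+f_j)/2$ and the residual
$$m=\tfrac\eta2\,\Gamma\,\big((2y-1)D-Y\big).$$
It satisfies (3) with $\omega=\eta\beta_0\ge\eta^2$. For $g_0=\beta_0$, use $m=\frac\eta2(y-\Gamma D)$, which satisfies (3) with $\omega=\eta/2$.

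The label is bounded, and conditioning on $X$ gives
$$\mathrm{Bias}=(\tau_0-\hat\tau)(\beta_0-\hat\beta)/\hat\beta,\qquad\hat\beta\ge\eta .$$
The argument of Appendix E.1 therefore applies with $K=M$. Finally, $\int u_M^2v_L^2\le\log(M)/n+\int u^2v_L^2$. ∎
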